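# Deep Ensembles Without Identifiability: When Random Seeds Alone Measure Frequentist Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a deep ensemble share one dataset, so it is unclear why their disagreement should measure sampling error. We give a large-sample theory for well-specified analytic classifiers that does not assume identifiability. It covers likelihood maximization with a vanishing anchor to the seed, and gradient flow when the population flow converges to a regular (Morse–Bott) minimum. Each seed selects an exact fit, and the network's error is asymptotically the projection of the sampling noise onto the tangent cone there. As a result, the bootstrap counts the seed component of mutual information twice in expectation.

We then show when seeds alone suffice. Take anchored two-layer tanh networks of width $d^\gamma$, with $\gamma>1$ not an odd integer, inputs of density comparable to uniform on a sphere in $\mathbb R^d$, and a teacher of fixed width. As $n\to\infty$ and then $d\to\infty$, the ensemble's mutual information on a single dataset matches the true frequentist uncertainty, in relative mean absolute error over test points. The bootstrap returns twice that value. For $\gamma<3$, the ensemble's excess risk at such a teacher is smaller than that of the exact Bayesian posterior by an unbounded factor. For gradient flow at any depth, we prove test-averaged correctness when the inputs consist of a finite-valued signal and spherical noise and the Fisher rank lies between consecutive powers of $d$.

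## 1 Introduction

Epistemic uncertainty is the part of a model's uncertainty that more data would remove. In deep learning it is commonly estimated by retraining a network with several random seeds and computing the mutual information (MI) between the label and the ensemble member [16]. The dataset is never varied, so the procedure has no evident frequentist meaning.

Jain and Bates [13] propose an explanation in two steps. They prove that a bootstrap estimate of MI is asymptotically correct in identifiable models. They then split that estimate into a resampling component and a seed component, and observe in experiments that the second is larger.

These steps concern different regimes. Under exact maximum likelihood in an identifiable model, all seeds return the same predictor and the seed component is zero. The networks in the experiments are not identifiable, a limitation that the authors point out. It remains open whether the seed-only estimate is itself correct, and whether the bootstrap is a valid benchmark once seeds matter.

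We answer both questions in the same large-sample limit, for well-specified analytic networks and the two training rules of Section 3.1. Our contributions are as follows.

- **A limit law for seeded training.** Different seeds fit the same sampling noise along different directions. Their disagreement is therefore itself sampling error, on the scale $1/n$ (Theorem 3.1).
- **The bootstrap counts seeds twice.** In expectation, it doubles the seed component and multiplies the data component by a factor between one and two. When seeds select regular minima, its error is asymptotically equal to the deep ensemble's MI (Theorem 3.2).
- **Seeds alone can be correct.** Rotational symmetry bounds the part of the noise that different seeds share. This gives test-averaged correctness at any depth under a rank condition (Theorem 4.1). For anchored two-layer teacher–student networks of suitable polynomial width, it gives correctness across individual test points as the input dimension grows (Theorem 4.2).
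- **Ensembles can outperform the posterior.** In those two-layer networks, at widths $d^\gamma$ with $1<\gamma<3$ and $d$ large, four members already have smaller asymptotic excess risk than exact Bayesian inference with any smooth positive prior (Theorem 4.2).

### 1.1 Illustration

Consider the logit $a\langle u,x\rangle$ with isotropic inputs in $\mathbb R^d$ and fair-coin labels. Every $u$ is an exact fit when $a=0$. Suppose training leaves $u$ near its initial value $s$, a uniform unit vector. The sampling noise is asymptotically a standard Gaussian vector $g$, and the rescaled error of the trained network is $\langle g,s\rangle s$.

Measure uncertainty in units of $1/(2n)$. The true uncertainty of one network is $1$. Averaging over seeds leaves the error $g/d$, so the data component is only $1/d$. On the observed dataset, the ensemble reports $|g|^2/d-|g|^2/d^2$, which is close to $1$ for large $d$.

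The bootstrap replaces $g$ by $g+g'$, with $g'$ an independent copy. In an identifiable model, $g$ would shift all replicates equally and drop out of their variance. Here each seed sees a different part of $g$, so both terms contribute and the bootstrap reports about $2$.

## 2 Background

**Mutual information.** For a random probability vector $q$, write
$$J(q)=\mathrm H(\mathbb Eq)-\mathbb E\,\mathrm H(q)=\mathbb E\,\mathrm{KL}(q\,\|\,\mathbb Eq),$$
where $\mathrm H$ is entropy. A subscript on $J$ lists the variables being averaged.

**Deep ensembles and the bootstrap.** Let $q(\mathcal D_n,\xi,s)$ be the prediction at a test input $x$ after training on data $\mathcal D_n$ with weights $\xi$ and seed $s$. Ordinary training has $\xi\equiv1$. The bootstrap uses independent $\mathrm{Exp}(1)$ weights, the unnormalized form of Dirichlet weights. The quantities studied in [13] are
$$I^{\rm ens}=J_s\big(q(\mathcal D_n,1,s)\big),\qquad I_b=J_{\xi,s}(q)=\underbrace{J_\xi(\mathbb E_sq)}_{I_b^{\rm res}}+\underbrace{\mathbb E_\xi J_s(q)}_{I_b^{\rm seeds}} .$$

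**The frequentist target.** If both the dataset and the seed could be redrawn, one would compute
$$I^{\rm freq}=J_{\mathcal D_n,s}\big(q(\mathcal D_n,1,s)\big)=\underbrace{J_{\mathcal D_n}(\mathbb E_sq)}_{I^{\rm data}}+\mathbb E I^{\rm ens}.$$
In the regular models of [13], $I^{\rm freq}$ has the same leading term as the Bayesian MI. All these quantities depend on $x$. We write $\bar I=\int I\,dP_X$ for averages over test inputs.

## 3 Training Rules and Theoretical Results

### 3.1 Problem Setup

Inputs have a law $P_X$ with compact support $\mathcal X$, and labels take $K$ values. We make two assumptions.

1. The parameter set $\Theta$ is a finite product of closed balls. Each class probability $p_y(x;\theta)$ is positive and real analytic on a neighborhood of $\mathcal X\times\Theta$.
2. The data are i.i.d. from $P_0=P_X(dx)\,p_y(x;\theta_0)$ for some $\theta_0\in\Theta$, and the model contains at least one other distribution.

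These allow softmax networks of any depth with tanh, sigmoid or GELU activations. Write $p_0=p(\cdot;\theta_0)$ and define
$$F(\theta)(x,y)=\frac{p_y(x;\theta)}{p_{0,y}(x)}-1,\qquad \Theta_0=\{\theta:F(\theta)=0\}.$$

The map $F$ takes values in the Banach space $\mathbb B$ of continuous functions $h$ with $\sum_yp_{0,y}(x)h(x,y)=0$, under the supremum norm. Put
$$|h|_x^2=\sum_yp_{0,y}(x)h(x,y)^2,\qquad \|h\|^2=\int|h|_x^2\,dP_X,$$
and let $\mathcal H$ be the completion of $\mathbb B$ under $\|\cdot\|$.

The *tangent cone* $C_w$ at $w\in\Theta_0$ consists of all limits in $\mathbb B$ of $c_jF(\theta_j)$ with $\theta_j\to w$ and $c_j\ge0$. We call $w$ *regular* if it is interior to $\Theta$ and, near $w$, the set $\Theta_0$ is a smooth manifold whose tangent space at $w$ is $\ker DF(w)$. In that case $C_w$ is the linear space $T_w=\operatorname{range}DF(w)$, and its dimension is the rank of the Fisher information. Regularity allows continuous families of exact fits.

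Up to an additive constant, the weighted cross-entropy is
$$L_n(\theta)=-\frac1n\sum_i\xi_i\log\big(1+F(\theta)(X_i,Y_i)\big).$$
Let $L=\mathbb EL_n$. The seed is independent of the data and weights. We consider two training rules.

**Anchored training.** The estimate $\hat\theta$ is a measurable minimizer of $nL_n(\theta)+\tau_n\rho(\theta,s)$, where $\tau_n\to\infty$ and $\log\tau_n=o(\log n)$. The penalty $\rho(\cdot,s)$ is Lipschitz uniformly in $s$, and almost surely has a unique minimizer $w(s)$ on $\Theta_0$. An example is $|\theta-s|^2$ for a bounded initialization $s$ with a density. This rule selects a near-maximizer of the likelihood close to the seed. We make no regularity assumption on $w(s)$.

**Gradient flow.** The estimate $\hat\theta$ is obtained by solving $\dot\theta=-\nabla L_n(\theta)$ from $\theta(0)=s$ until time $t_n$, or until the path hits $\partial\Theta$. Here $t_n/\log n\to\infty$ and $t_n\le n^{0.9}$. We assume that seeds lie in a compact set from which the population flow $\dot\theta=-\nabla L(\theta)$ stays in the interior of $\Theta$ and converges to a regular point $w(s)\in\Theta_0$.

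Under either rule, we call $w(s)$ the *landing point*.

### 3.2 Asymptotics of Seeded Training

Let $G$ be the isonormal Gaussian process on $\mathcal H$, so that $\mathbb E\,G(h)G(h')=\langle h,h'\rangle$. Define
$$\Pi_s(G)=\operatorname*{argmax}_{h\in C_{w(s)}}\Big\{G(h)-\tfrac12\|h\|^2\Big\}.$$
This is the projection of white noise onto the cone, which need not be convex. It is almost surely unique.

**Theorem 3.1.** *Under Assumptions 1–2 and either training rule, for almost every seed,*
$$\sqrt n\,F(\hat\theta)\ \Rightarrow\ \begin{cases}\Pi_s(G)&\text{for ordinary training},\\ \Pi_s(G+G')&\text{for the bootstrap},\end{cases}$$
*in $\mathbb B$, where $G'$ is an independent copy of $G$. Convergence is joint over finitely many networks trained on the same data. They share $G$, and each bootstrap weight vector has its own $G'$. Every moment of $\|\sqrt nF(\hat\theta)\|_\infty$ is bounded uniformly in $n$ and $s$.*

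**Proof Sketch.** Resolution of singularities makes the normalized scores a finite-dimensional Lipschitz family, which gives a uniform quadratic expansion of the likelihood. The anchor is strong enough to select $w(s)$, but too weak to affect the fit within its cone. For gradient flow, the normal coordinates relax in time $O(\log n)$, while the drift along $\Theta_0$ is only of order $t_n/n$. Full proofs of all results are in Appendix A.

### 3.3 What the Bootstrap Measures

Let $\bar\Pi(G)=\mathbb E_s\Pi_s(G)$ be the limiting error of the ensemble average. Let $D_k(x)$ be the mean squared $|\cdot|_x$-norm of its Hermite component of degree $k$. Set
$$S(x)=\mathbb E\,|\Pi_s(G)-\bar\Pi(G)|_x^2,\qquad D(x)=\sum_{k\ge1}D_k(x).$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, at every $x\in\mathcal X$,*
$$2n\,\mathbb EI^{\rm ens}\to S,\qquad 2n\,\mathbb EI_b^{\rm seeds}\to2S,$$
$$2n\,I^{\rm data}\to D,\qquad 2n\,\mathbb EI_b^{\rm res}\to\sum_{k\ge1}(2-2^{1-k})D_k\in[D,2D].$$
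*If the landing point is almost surely regular, then $D_k=0$ for $k\geq2$ and*
$$n\,\mathbb E\,\big|I_b-I^{\rm ens}-I^{\rm freq}\big|\to0. \tag{1}$$
*In that case $I^{\rm freq}$ also equals $\mathbb E\,\mathrm{KL}\big(p_0(x)\,\|\,q(\mathcal D_n,1,s)\big)+o(1/n)$, the excess risk of one trained network at $x$.*

**Proof Sketch.** Each MI is asymptotically a variance. Projection onto a cone is positively homogeneous, and $G+G'$ has the law of $\sqrt2\,G$. Two bootstrap replicates see noises with correlation $1/2$, which accounts for the factors $2^{-k}$.

The expected bootstrap MI thus lies asymptotically between $I^{\rm freq}$ and $2I^{\rm freq}$, however singular the landing points are. It is asymptotically unbiased only if $S(x)=0$. Under these training rules, a first-order seed component and an unbiased bootstrap cannot occur together. At regular landing points, (1) supplies a correction: $I_b-I^{\rm ens}$ estimates $I^{\rm freq}$ consistently.

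### 3.4 The Share of Uncertainty That Seeds Miss

Suppose that landing points are regular. Let $P_s$ be the orthogonal projection onto $T_{w(s)}$, and define
$$\bar P=\mathbb E_sP_s,\qquad R=\operatorname{tr}\bar P,\qquad \Delta=\operatorname{tr}\bar P^2=\mathbb E_{s,s'}\operatorname{tr}(P_sP_{s'}),\qquad \varepsilon=\Delta/R .$$
Here $R$ is the mean Fisher rank, and $\Delta$ measures the overlap between the tangent spaces of two independent seeds. Let $\mathcal R_B$ be the expected excess cross-entropy of the average of $B$ members, for $1\le B\le\infty$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1 with almost surely regular landing points, $2n\bar I^{\rm freq}\to R$ and*
$$\frac{\bar I^{\rm data}}{\bar I^{\rm freq}}\to\varepsilon,\qquad \lim_{n\to\infty}\mathbb E\Big(\frac{\bar I^{\rm ens}}{\bar I^{\rm freq}}-1\Big)^2\le3\varepsilon,\qquad 2n\,\mathcal R_B\to\Delta+\frac{R-\Delta}{B}.$$

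In an identifiable model, all tangent spaces coincide and $\varepsilon=1$. When $\varepsilon$ is small, the seed-only estimate is accurate on the observed dataset. An ensemble of $B\ll1/\varepsilon$ members then performs like one network trained on $B$ times as much data.

## 4 Overparameterized Networks

We now give conditions under which $\varepsilon$ is small. Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$ in $d\ge3$ variables. It is nondecreasing in $\ell$, and $N_\ell\sim d^\ell/\ell!$ as $d\to\infty$.

### 4.1 Gradient Flow at Any Depth

**Theorem 4.1.** *Let Assumptions 1–2 hold with $X=(X_0,Z)$, where $X_0$ takes $m$ values and $Z$ is uniform on $S^{d-1}$ and independent of $(X_0,Y)$. Suppose the network depends on $z$ only through $Vz$ for a weight matrix $V$. Suppose also that $\Theta$ and the seed law are invariant under $V\mapsto VO$ for all orthogonal $O$. Under the gradient flow rule, for every integer $\ell\ge0$,*
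$$\varepsilon\le\frac{m(K-1)(N_0+\dots+N_\ell)}{R}+\frac{R}{N_{\ell+1}}.$$
*In particular, $\varepsilon\to0$ as $d\to\infty$ if $m,K$ are fixed and $R=d^{\gamma+o(1)}$ for a noninteger $\gamma>0$.*

**Proof Sketch.** The operator $\bar P$ commutes with rotations of $Z$. On harmonics of high degree, its eigenvalues have large multiplicity and must therefore be small.

The bound requires no knowledge of the features that training learns. Its hypotheses can be met at arbitrarily large rank. For example, take the binary logit $b_{x_0}+\sum_{j\le M}a_j\tanh\langle u_j,z\rangle$ with a sufficiently large $\Theta$. Start from $b=0$, $a=0$, and a rotation-invariant law of unit vectors $u_j$ that are uniformly separated up to sign. The population flow moves only $b$, and by Lemma A.2 it lands at a regular point of rank $m+M$.

### 4.2 Two-Layer Teacher–Student Networks

For the next result, we determine the landing points and their rank directly. Labels are binary. The input has a density in $[1/\kappa_0,\kappa_0]$ relative to the uniform law $\sigma$ on the sphere of radius $\sqrt d$. The logit is
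$$f(x;\theta)=\sum_{j=1}^Ma_j\tanh\langle u_j,x\rangle,\qquad |a_j|\le A,\quad |u_j|\le2.$$

The teacher has $r$ units $(a_k^*,u_k^*)$ with $0<|a_k^*|<A$ and $0<|u_k^*|<2$. The $u_k^*$ are distinct up to sign. The seed consists of independent uniform unit vectors $s_1,\dots,s_M$. Training is anchored, with $\rho(\theta,s)=\sum_j|u_j-s_j|^2$, and optimizes both layers.

**Theorem 4.2.** *Fix $r,A,\kappa_0$ and a number $\gamma>1$ that is not an odd integer. Let $M=\lfloor d^\gamma\rfloor$.*

*(i) As $d\to\infty$, we have $\varepsilon\to0$. Moreover,*
$$\lim_{d\to\infty}\lim_{n\to\infty}\frac{\mathbb E\int|I^{\rm ens}-I^{\rm freq}|\,dP_X}{\bar I^{\rm freq}}=0,\qquad \lim_{d\to\infty}\lim_{n\to\infty}\frac{\mathbb E\int|I_b-2I^{\rm freq}|\,dP_X}{\bar I^{\rm freq}}=0.$$

*(ii) Suppose $\gamma<3$ and $d$ is large. Let $\mathcal R_{\rm Bayes}$ be the expected excess cross-entropy of the exact posterior predictive distribution, for any prior with a smooth positive density on $\Theta$. Then*
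$$\lim_n2n\mathcal R_\infty\le C\Big(d+\frac{M^2}{d^3}\Big),\qquad \lim_n2n\mathcal R_B=\frac MB+o(M),\qquad \lim_n2n\mathcal R_{\rm Bayes}\ge\frac M3,$$
*where $C$ depends only on $r,A,\kappa_0$, and $o(M)$ refers to $d\to\infty$.*

**Proof Sketch.** Exactly $r$ units move to the teacher. The others stay near their seeds and fit noise with small output weights. The spans of these spare units overlap in only $o(M)$ dimensions across seeds. A bound on leverage then gives concentration at individual test points. For the posterior, we bound the learning coefficient from below by estimating the volume of near-exact fits.

Part (i) is a correctness theorem for the deep ensemble itself. Its MI, computed without resampling, estimates the actual excess risk of a trained network as a function of the test input.

Part (ii) shows that this ensemble does not owe its accuracy to approximating the posterior. At width $d^2$, its excess risk is $O(d/n)$, the order attained by a network told the teacher's width. The posterior's excess risk is at least of order $d^2/n$. The comparison holds at a fixed narrow teacher, so it is consistent with Bayes optimality on average over the prior.

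## 5 Related Work

### 5.1 Uncertainty Decomposition

The decomposition of $I_b$ is due to Jain and Bates [13]. Huang, Lam and Zhang [12] separate training variability from data variability in the neural tangent kernel regime. Jiménez, Jürgens and Waegeman [14] observe that ensembles mainly capture the former. Ravanbakhsh, Nitchi and Ngo [20] report that the fraction of reducible loss visible to an ensemble grows with model size.

Two recent theoretical papers study ensembles in the limit of abundant data or training. Young [28] shows that disagreement vanishes under consistent training. Rügamer [21] shows that parameter uncertainty persists in overparameterized networks after the function is identified. Our results describe the vanishing predictive disagreement at its own scale, where parameter uncertainty matters through the tangent cones.

### 5.2 Singular Models and the Bootstrap

Cone limits for likelihood estimators go back to Chernoff [6], with non-identifiable versions in [7, 17]. The factorization in Lemma A.1 follows Watanabe's standard form [25]. His theory gives Bayesian risk $\lambda/n$, where $\lambda$ is the learning coefficient, and is often used to argue for Bayesian prediction over point estimates [18]. Theorem 4.2 exhibits an average of point estimates that improves on $\lambda$ by an unbounded factor.

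Bootstrap inconsistency in nonregular problems is classical [2]. The Hermite comparison in Theorem 3.2 is analogous to Efron and Stein's argument for the upward bias of the jackknife [10]. The new element here is the dependence of the cone on the seed, and its consequences for each component of MI.

### 5.3 Deep Ensembles

Anchoring to an initialization is taken from Pearce et al. [19], who use a fixed penalty to approximate a posterior. Our analysis of gradient flow uses the familiar separation of normal and tangential motion near a manifold of minima [11].

Once the tangent spaces are given, the algebra behind Corollary 3.3 is that of averaged random projections [23]. Related variance decompositions are known for random feature regression [1, 8, 9], where the features are fixed before training. Here the spaces arise as limits of nonlinear training, and include features learned from the data.

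## 6 Discussion

### 6.1 Limitations

The sample size tends to infinity before the network grows, so interpolating networks are not covered. The model must be well specified and analytic, which excludes ReLU. Anchored training is a global minimization, and we give no efficient algorithm for it. For gradient flow, convergence to a regular point is an assumption. Overparameterized flows can converge to degenerate minima [27].

Our limit does not reproduce all the measurements in [13]. Their main experiments give slopes of $0.84$–$0.98$ for $I^{\rm ens}$ against $I_b^{\rm seeds}$, whereas our ratio of expectations is $1/2$. A ratio near one is what to expect when seeds would still disagree with unlimited data.

Finally, our target is $I^{\rm freq}$, which describes one trained network. The ensemble average can be much more accurate than this. We do not compute the Bayesian MI in singular models.

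### 6.2 Future Directions

The most direct extension is to prove Theorem 4.2 for gradient flow from a random initialization. A second is to determine how large $n$ must be relative to the width. The ratio $\bar I^{\rm ens}/\bar I_b^{\rm seeds}$ offers an observable way to follow the approach to the regime studied here.

## 7 Conclusion

Without identifiability, the seed helps determine which part of the sampling noise a network fits. When different seeds fit nearly orthogonal parts, retraining on one dataset reveals nearly all of the frequentist uncertainty. We proved that this happens in classes of overparameterized networks, where adding the bootstrap counts the same uncertainty a second time.

## Appendix A: Proofs

### A.1 Notation and Preliminaries

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on the model, but not on $n$ or $s$. Let $\mathcal E$ be the closure in $\mathbb B$ of $\{F(\theta)/\|F(\theta)\|:\theta\notin\Theta_0\}$.

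**Lemma A.1.** *There is $\alpha\in(0,1]$ such that the following hold.*

*(a) The set $\mathcal E$ is contained in finitely many Lipschitz images of cubes in $\mathbb B$. In particular, it is compact and $\|F\|_\infty\le C\|F\|$.*

*(b) For all $\theta$, $\operatorname{dist}(\theta,\Theta_0)\le C\|F(\theta)\|^\alpha$.*

*(c) For $w\in\Theta_0$ and $h\in C_w$, there are $\theta_n$ with $\sqrt nF(\theta_n)\to h$ and $|\theta_n-w|=O(n^{-\alpha/2})$.*

*Proof.* By compactness of $\mathcal X$, the map $F$ is analytic with values in $\mathbb B$. The set $\Theta$ is the image of a product of spheres under a coordinate projection. Apply Hironaka's theorem to the pullback of $\|F\|^2$ (see [4; 25, Chapter 2]). We obtain a compact analytic manifold, an analytic map $g$ from it onto $\Theta$, and finitely many charts in which
$$\|F(g(z))\|^2=z^{2k}e(z).$$
Here $k$ is a multi-index and $e$ is positive and analytic. We may take the charts to be closed cubes centered at zero whose interiors cover the manifold.

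Since $\|F\circ g\|=O(|z_i|^{k_i})$, every Taylor coefficient of $F\circ g$ with degree less than $k_i$ in $z_i$ vanishes in $\mathcal H$. It also vanishes in $\mathbb B$, which embeds injectively in $\mathcal H$. Hence
$$F(g(z))=z^k\Phi(z),$$
where $\Phi$ is analytic with values in $\mathbb B$ and $\|\Phi\|^2=e>0$. Every element of $\mathcal E$ has the form $\pm\Phi(z)/\|\Phi(z)\|$. This proves (a).

Let $1/\alpha$ be the largest $|k|$ among the charts. If $k=0$, then $\|F\|$ is bounded below on the chart. Otherwise some $i$ with $k_i>0$ satisfies $|z_i|\le|z^k|^{1/|k|}$. Setting that coordinate to zero gives a point of $\Theta_0$. Since $g$ is Lipschitz, (b) follows.

For (c), assume $h\neq0$ and lift a sequence defining $h$ through $g$. Along a subsequence, the lifts have a fixed sign pattern and converge to an interior point $z$ of a chart. Then $g(z)=w$, $z^k=0$, and $h=\beta\Phi(z)$, where $\beta$ has the sign of the monomial along the subsequence.

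Move each coordinate with $z_i=0$ and $k_i>0$ a distance $\eta$ in the direction of its sign. The monomial becomes $\beta'\eta^j$, where $1\le j\le|k|$ and $\beta'$ has the sign of $\beta$. Choose $\eta$ so that $\beta'\eta^j=\beta/\sqrt n$. ∎

Define
$$G_n(h)=\frac1{\sqrt n}\sum_i\xi_ih(X_i,Y_i),\qquad \Gamma_n=\sup_{\mathcal E}|G_n|,\qquad \delta_n=\sup_{e\in\mathcal E}\Big|\frac1n\sum_i\xi_ie(X_i,Y_i)^2-1\Big|.$$
By (a), the classes $\{\xi e\}$ and $\{\xi e^2\}$ have polynomial covering numbers and envelope $C\xi$. Such classes are Donsker, and their empirical process suprema have bounded moments of all orders [24, Theorems 2.5.2 and 2.14.1].

Thus $\Gamma_n$ and $\sqrt n\delta_n$ have bounded moments. Since the bootstrap variables $\xi_i-1$ have mean zero and variance one, the unweighted and weighted processes converge jointly in $C(\mathcal E)$ to $G$ and $G+G'$.

### A.2 Proof of Theorem 3.1

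Write $\hat h=\sqrt nF(\hat\theta)$ and $w=w(s)$.

The criterion defining $\Pi_s$ is continuous and tends to $-\infty$ at infinity on the locally compact set $C_w$, so it has a maximizer. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer [15, Lemma 2.6]. Hence $\Pi_s$ is well defined.

**Anchored training.** Since $1+F$ is bounded above and away from zero, $\log(1+F)\le F-cF^2$. Therefore
$$-nL_n(\hat\theta)\le\Gamma_n\|\hat h\|-c(1-\delta_n)\|\hat h\|^2 .$$
Comparison with $w$, where $L_n=0$, gives
$$\tau_n\big(\rho(\hat\theta,s)-\rho(w,s)\big)\le-nL_n(\hat\theta).\tag{2}$$
Lemma A.1(b) and the definition of $w$ give
$$\tau_n\big(\rho(\hat\theta,s)-\rho(w,s)\big)\ge-C\tau_nn^{-\alpha/2}\|\hat h\|^\alpha.\tag{3}$$

It follows that $\|\hat h\|\le C(1+\Gamma_n)$ when $\delta_n\le1/2$. The complementary event has probability $O(n^{-j})$ for every $j$, and $\|\hat h\|\le C\sqrt n$ always. With Lemma A.1(a), this proves the moment bounds and tightness of $\hat h$ in $\mathbb B$.

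Now (2) implies $\rho(\hat\theta,s)\le\rho(w,s)+o_p(1)$, while $\operatorname{dist}(\hat\theta,\Theta_0)\to0$ in probability. Uniqueness of $w$ and compactness give $\hat\theta\to w$ in probability.

Taylor expansion of the logarithm shows that, uniformly over $\theta$ with $h=\sqrt nF(\theta)$ bounded,
$$-nL_n(\theta)=G_n(h)-\tfrac12\|h\|^2+o_p(1).$$
Fix $h'\in C_w$ and compare $\hat\theta$ with the sequence from Lemma A.1(c). The penalty of that sequence differs from $\tau_n\rho(w,s)$ by $o(1)$. Using (3), we obtain
$$G_n(\hat h)-\tfrac12\|\hat h\|^2\ge G_n(h')-\tfrac12\|h'\|^2-o_p(1).$$

Take any subsequential joint limit of $(G_n,\hat h)$. Its second coordinate lies in $C_w$, because $\hat\theta\to w$. It satisfies the limiting inequality for a countable dense set of $h'$, so it is the unique maximizer. The same argument applies simultaneously to finitely many networks.

**Gradient flow.** Put $\eta=\|L_n-L\|_{C^2(\Theta)}+n^{-1/2}$. The maximal inequality of A.1, applied to the loss and its derivatives, bounds every moment of $\sqrt n\eta$.

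Near a regular point, let $\pi$ be the nearest point of $\Theta_0$ to $\theta$, and let $\nu=\theta-\pi$. Then
$$\nabla L_n(\theta)=\nabla L_n(\pi)+\nabla^2L(\pi)\nu+O(|\nu|^2+\eta|\nu|).\tag{4}$$
The first term is $O(\eta)$. It is normal to $\Theta_0$, because $L_n$ vanishes on $\Theta_0$. The Hessian $\nabla^2L(\pi)=DF(\pi)^*DF(\pi)$ vanishes on tangent directions and is uniformly positive on normal directions. The derivative of $\theta\mapsto\pi$ is the tangential projection up to $O(|\nu|)$.

For small $\eta$ and a small enough neighborhood, the flow therefore satisfies
$$\frac{d|\nu|}{dt}\le-c|\nu|+C\eta,\qquad |\dot\pi|\le C(|\nu|^2+\eta|\nu|).$$
Starting from $|\nu|=\nu_0$, we get $|\nu(t)|\le\nu_0e^{-ct}+C\eta$, and $\pi$ moves by at most $C(\nu_0^2+\eta\nu_0+\eta^2t)$. A path starting close enough to the regular point thus stays in the neighborhood until $t_n$, provided $\eta^2t_n$ is small.

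The population flow enters any given ball around $w$ in finite time. By Gronwall's inequality, the empirical flow is within $C\eta$ of it at that time. Compactness of the seed set allows finitely many choices of time and neighborhood to cover all seeds. For each fixed $c>0$, the event $\eta^2t_n\ge c$ has probability $O(n^{-j})$ for every $j$.

Outside this event, and for large $n$, we have $|\nu(t)|\le C\eta$ on $[t_n/2,t_n]$. This proves the moment bounds. Taking arbitrarily small balls proves $\hat\theta\to w$ in probability.

On the same interval, (4) shows that $g=\nabla L_n(\theta(t))$ is $O(\eta)$ and has tangential part $O(\eta^2)$. Since $\nabla^2L_n(\theta)=\nabla^2L(\pi)+O(\eta)$,
$$\frac d{dt}|g|^2=-2g^\top\nabla^2L_n(\theta)g\le-c|g|^2+C\eta^4.$$
Hence $\sqrt n\nabla L_n(\hat\theta)=o_p(1)$.

For a parameter direction $b$, the identity $\mathbb E[DF(\theta)b]=0$ gives
$$b^\top\nabla L(\theta)=\Big\langle DF(\theta)b,\frac{F(\theta)}{1+F(\theta)}\Big\rangle_{L^2(P_0)}.$$
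Also $\sqrt n\,b^\top\nabla(L_n-L)(\hat\theta)=-G_n(DF(w)b)+o_p(1)$. Combining these facts,
$$\langle DF(w)b,\hat h\rangle=G_n(DF(w)b)+o_p(1).$$
Finally, $\hat h=\sqrt nDF(\pi)\nu+O(\sqrt n|\nu|^2)$ is within $o_p(1)$ of $T_w$. Thus $\hat h$ is, up to $o_p(1)$, the projection of $G_n$ onto $T_w$. This proves the stated joint convergence. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

All predicted probabilities are uniformly bounded below. For predictions $q=p_0(1+h/\sqrt n)$ and $q'=p_0(1+h'/\sqrt n)$, or averages of such predictions, Taylor expansion gives
$$2n\,\mathrm{KL}(q(x)\,\|\,q'(x))=|h-h'|_x^2+O\big(n^{-1/2}(\|h\|_\infty^3+\|h'\|_\infty^3)\big).\tag{5}$$
By Theorem 3.1, each MI multiplied by $2n$ is the corresponding variance of $\hat h$, up to an error that vanishes in every $L^j$, uniformly in $x$.

The variances conditional on the data have the form $\mathbb E[\psi\mid\mathcal D_n]$, where $\psi$ is a quadratic function of two trained networks. Such a conditional expectation differs from an average over $N$ conditionally independent pairs by $O(N^{-1/2})$ in $L^2$, uniformly in $n$. Apply Theorem 3.1 to that average, and then let $N\to\infty$. The variances converge jointly in law, with all moments, to the same expressions formed from $\Pi_s$ conditional on $G$. The unconditional variances converge directly by Theorem 3.1.

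This gives the limits for $\mathbb EI^{\rm ens}$ and $I^{\rm data}$.

Let $G_1=(G+G')/\sqrt2$ and $G_2=(G+G'')/\sqrt2$, where $G''$ is another independent copy. Both are isonormal, and their correlation is $1/2$. Since $C_w$ is a cone, $\Pi_s(G+G')=\sqrt2\,\Pi_s(G_1)$. Hence $2n\,\mathbb EI_b^{\rm seeds}\to2S$. By Mehler's formula,
$$2n\,\mathbb EI_b^{\rm res}\to2\,\mathbb E|\bar\Pi(G_1)|_x^2-2\,\mathbb E\langle\bar\Pi(G_1),\bar\Pi(G_2)\rangle_x=2\sum_{k\ge1}(1-2^{-k})D_k .$$

At regular landing points, $\Pi_s(G)=P_sG:=\sum_iG(e_i)e_i$ for an orthonormal basis $(e_i)$ of $T_{w(s)}$. This is linear in $G$ and has mean zero. Thus $D_k=0$ for $k\ge2$, and (5) identifies $I^{\rm freq}$ with the excess risk. The limit of $2nI_b$ is
$$\mathbb E_{s,G'}\big|(P_s-\bar P)G+P_sG'\big|_x^2=\mathbb E_s|(P_s-\bar P)G|_x^2+\mathbb E_{s,G'}|P_sG'|_x^2.$$
The two terms are the limits of $2nI^{\rm ens}$ and $2nI^{\rm freq}$. Joint convergence and uniform integrability prove (1).

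Integrating over $x$ gives $2n\bar I^{\rm freq}\to R$ and $2n\bar I^{\rm data}\to\Delta$. If $\mu_j\in[0,1]$ are the eigenvalues of $\bar P$, then
$$2n\bar I^{\rm ens}\Rightarrow\sum_j(\mu_j-\mu_j^2)g_j^2,$$
with independent standard normal $g_j$. The limit has mean $R-\Delta$ and variance at most $2\Delta$. A regular point of rank zero would force $F\equiv0$ by analyticity, so $R\ge1$. The limiting relative mean squared error is therefore at most $\varepsilon^2+2\varepsilon/R\le3\varepsilon$.

Finally, (5) gives
$$2n\mathcal R_B\to\mathbb E\Big\|\frac1B\sum_{b=1}^BP_{s_b}G\Big\|^2=\Delta+\frac{R-\Delta}B,$$
and the limit for $B=\infty$ is $\mathbb E\|\bar PG\|^2=\Delta$. ∎

### A.4 Proof of Theorem 4.1

The map $V\mapsto VO$ is an isometry of parameter space that preserves $L$, so it commutes with the population flow. It acts on $F(\theta)$ by rotating $z$. The law of $T_{w(s)}$ is therefore rotation invariant, and $\bar P$ commutes with rotations on
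$$\mathcal H\cong\mathbb R^{m(K-1)}\otimes L^2(S^{d-1}).$$

Harmonics of different degrees are inequivalent, absolutely irreducible representations of the orthogonal group. By Schur's lemma, $\bar P=\bigoplus_jA_j\otimes\mathrm{Id}_{N_j}$ for square matrices $A_j$ of size $m(K-1)$.

All eigenvalues are at most one, so degrees $j\le\ell$ contribute at most $m(K-1)\sum_{j\le\ell}N_j$ to $\operatorname{tr}\bar P^2$. An eigenvalue in degree $j>\ell$ has multiplicity at least $N_{\ell+1}$, so it is at most $R/N_{\ell+1}$. These degrees contribute at most $R^2/N_{\ell+1}$.

Divide by $R$. For the last assertion, take $\ell=\lfloor\gamma\rfloor$. ∎

### A.5 Proof of Theorem 4.2

Write $\phi_u(x)=\tanh\langle u,x\rangle$. We need the following spherical version of a classical independence property (compare [22]).

**Lemma A.2.** *If the $u_j$ are nonzero and distinct up to sign, the functions $\phi_{u_j}(x)$ and $x_i\operatorname{sech}^2\langle u_j,x\rangle$, over all $j$ and $i\le d$, are linearly independent on any sphere centered at zero.*

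*Proof.* Suppose
$$\sum_j\big[c_j\phi_{u_j}(x)+\langle b_j,x\rangle\operatorname{sech}^2\langle u_j,x\rangle\big]=0,$$
where every pair $(c_j,b_j)$ is nonzero. Choose a plane onto which the $u_j$ have nonzero projections that are distinct up to sign, and onto which each nonzero $b_j$ has nonzero projection.

Let $u_1$ have the longest projection. Parametrize the corresponding great circle so that $\langle u_1,x(t)\rangle=\varrho\sin t$. The relation extends meromorphically to complex $t$. Choose $t=\mathrm iy$ with $\varrho\sinh y=\pi/2$.

For $j\ne1$, we have $\langle u_j,x(\mathrm iy)\rangle=\alpha_j\cosh y+\mathrm i\beta_j\sinh y$, with $\alpha_j^2+\beta_j^2\le\varrho^2$. This is a pole of $\tanh$ only if $\alpha_j=0$ and $|\beta_j|=\varrho$, which is excluded.

If $b_1\ne0$, then $\langle b_1,x(\mathrm iy)\rangle\ne0$, and the first term has a double pole. Otherwise it has a simple pole. No other term can cancel it, a contradiction. ∎

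**Step 1: Landing points.** By Lemma A.2, every exact fit contains, for each $k$, a unit with $u_j=\pm u_k^*$. The penalty on $\Theta_0$ is therefore minimized by choosing the cheapest signed assignment of $r$ student units to the teacher and leaving all other $u_j$ at $s_j$.

The costs of two distinct signed assignments differ by a nonzero linear function of the seed, so the cheapest is almost surely unique. The resulting hidden weights are almost surely distinct up to sign. Lemma A.2 then forces the assigned output weights to be $\pm a_k^*$ and the others to be zero. Thus $w(s)$ is unique and interior.

At this point, $F$ remains zero when only the spare hidden weights vary. By Lemma A.2, its derivative in the remaining $M+rd$ coordinates is injective. Hence $w(s)$ is regular and $R=M+rd$.

Code the labels as $y\in\{0,1\}$, let $p_0(x)$ now denote the probability of $y=1$, and put $v=p_0(1-p_0)$. Identify a logit perturbation $f$ with $h(x,y)=(y-p_0(x))f(x)$. Then
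$$|h|_x^2=v(x)f(x)^2,\qquad \mathcal H=L^2(\omega\,d\sigma),\qquad \omega=v\,\frac{dP_X}{d\sigma}.$$
We have $\omega_-\le\omega\le\omega_+$, where $\omega_-=e^{-rA}/(4\kappa_0)$ and $\omega_+=\kappa_0/4$. These bounds do not depend on $d$.

Let $V_s=\operatorname{span}\{\phi_{s_1},\dots,\phi_{s_M}\}$. The tangent space is contained in the sum of $V_s$ and the teacher's tangent space. Thus
$$T_{w(s)}\subset V_s\oplus Q_s,\qquad \dim Q_s\le r(d+1),\tag{6}$$
where the sum is orthogonal in $\mathcal H$.

**Step 2: Overlap.** From (6),
$$\Delta\le2r(d+1)+\mathbb E\operatorname{tr}(P_{V_s}P_{V_{s'}}).$$
Let $P^\sigma_V$ denote projection in the unweighted space $L^2(\sigma)$. For any $g$,
$$\|P_Vg\|^2=\sup_{f\in V\setminus\{0\}}\frac{\langle f,\omega g\rangle_\sigma^2}{\|f\|^2}\le\omega_-^{-1}\|P_V^\sigma(\omega g)\|_\sigma^2.$$
Sum this over an $\mathcal H$-orthonormal basis $(g_i)$ of $V_{s'}$ and average over $s$:
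$$\mathbb E_s\operatorname{tr}(P_{V_s}P_{V_{s'}})\le\omega_-^{-1}\operatorname{tr}(\Omega\Xi),\qquad \Omega=\mathbb E_sP^\sigma_{V_s},\quad \Xi=\sum_i(\omega g_i)\otimes(\omega g_i).$$
Bessel's inequality gives $0\preceq\Xi\preceq\omega_+\mathrm{Id}$ on $L^2(\sigma)$, and $\operatorname{tr}\Xi\le\omega_+M$.

The operator $\Omega$ commutes with rotations and has trace $M$. On harmonics of degree $j$, it is therefore a scalar at most $\min(1,M/N_j)$. That scalar is zero for even $j$, because $\tanh$ is odd. With $\ell$ the largest odd integer below $\gamma$, we conclude that
$$\Delta\le2r(d+1)+\frac{\omega_+}{\omega_-}\Big(\sum_{j\le\ell,\ j\text{ odd}}N_j+\frac{M^2}{N_{\ell+2}}\Big)=o(M).\tag{7}$$
This proves $\varepsilon\to0$. If $\gamma<3$, then $\ell=1$, $N_1=d$ and $N_3\ge d^3/6$. Corollary 3.3 now gives both ensemble risk statements in (ii).

**Step 3: Leverage.** In this step and the next, constants do not depend on $d$. We use standard facts about spherical harmonics from [3].

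The Gram matrix of the $\phi_{s_i}$ in $L^2(\sigma)$ is a sum of positive semidefinite matrices
$$\sum_j\alpha_{j,d}^2\,\big[\mathcal Q_j(\langle s_i,s_{i'}\rangle)\big]_{i,i'},$$
where $\mathcal Q_j$ is the Gegenbauer polynomial with $\mathcal Q_j(1)=1$. As $d\to\infty$, $\alpha_{j,d}^2$ tends to the square of the $j$th normalized Hermite coefficient of $\tanh$. Since $\tanh$ is not a polynomial, we can fix $j>2\gamma$ for which this limit is positive.

We have $\mathcal Q_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. Hence $|\mathcal Q_j(t)|\le C(|t|+d^{-1/2})^j$.

With probability $1-o(1)$, all distinct $s_i,s_{i'}$ have inner product $O(\sqrt{\log d/d})$. The off-diagonal row sums of $[\mathcal Q_j(\langle s_i,s_{i'}\rangle)]$ are then $O(M(\log d/d)^{j/2})=o(1)$. On this event, the Gram matrix has smallest eigenvalue at least $c$.

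For a subspace $T$ with orthonormal basis $(e_i)$, define its leverage by
$$\operatorname{lev}_T(x)=v(x)\sum_ie_i(x)^2=\sup_{f\in T,\ \|f\|\le1}v(x)f(x)^2.$$
It is monotone in $T$, adds over orthogonal sums, and integrates to $\dim T$ under $P_X$. On the event above, $|\tanh|\le1$ gives $\operatorname{lev}_{V_s}\le C_1M$.

Put $\Lambda=2C_1M$ and $\operatorname{lev}_s=\operatorname{lev}_{T_{w(s)}}$. On that event, (6) shows that $\operatorname{lev}_s>\Lambda$ implies $\operatorname{lev}_s\le2\operatorname{lev}_{Q_s}$. Therefore
$$\mathbb E_s\int\operatorname{lev}_s\,\mathbf 1\{\operatorname{lev}_s>\Lambda\}\,dP_X\le2r(d+1)+o(1)R=o(M).\tag{8}$$

**Step 4: Individual test points.** For an orthonormal basis $(e_i)$ of $T_{w(s)}$, let $k_s(x)=\sqrt{v(x)}\sum_ie_i(x)e_i$. Then
$$|P_sG|_x^2=G(k_s(x))^2,\qquad \|k_s(x)\|^2=\operatorname{lev}_s(x),\qquad \int k_s(x)\otimes k_s(x)\,dP_X=P_s.$$
Set $U_x=\mathbb E_sG(k_s(x))^2$. By A.3,
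$$2nI^{\rm ens}\Rightarrow U_x-|\bar PG|_x^2,\qquad 2nI^{\rm freq}\to\mathbb EU_x,$$
with moments bounded uniformly in $n$ and $x$ for each fixed $d$.

Split $U_x=U_x'+U_x''$ according to whether $\operatorname{lev}_s(x)\le\Lambda$. The Gaussian fourth-moment formula gives
$$\operatorname{Var}U_x'\le2\,\mathbb E_{s,s'}\Big[\langle k_s(x),k_{s'}(x)\rangle^2\,\mathbf 1\{\operatorname{lev}_{s'}(x)\le\Lambda\}\Big]\le2\Lambda\,\mathbb E_{s,s'}\|P_{s'}k_s(x)\|^2.$$
The right side integrates to $2\Lambda\Delta$. The integral of $\mathbb EU_x''$ is bounded by (8), and that of $\mathbb E|\bar PG|_x^2$ is $\Delta$. By dominated convergence and Cauchy–Schwarz,
$$\lim_n2n\,\mathbb E\int|I^{\rm ens}-I^{\rm freq}|\,dP_X\le\sqrt{2\Lambda\Delta}+\Delta+o(M)=o(M).$$
Since $2n\bar I^{\rm freq}\to R\ge M$, the first limit in (i) follows. The second follows from (1).

**Step 5: The posterior.** Fix $d$ large enough that $M\le N_3$. Constants may again depend on $d$.

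We use the following theorem of Watanabe [25, Chapters 6–7; 26]. Consider a well-specified analytic model with bounded log-likelihood ratios, on a compact set with nonempty interior defined by analytic inequalities. Give it a prior with smooth positive density. Then there are $\lambda>0$ and an integer $\mu\ge1$ such that
$$\operatorname{Prior}\{L\le t\}\asymp t^\lambda(\log(1/t))^{\mu-1}\quad(t\downarrow0),\qquad n\mathcal R_{\rm Bayes}\to\lambda.$$
In our model, $L\asymp\|f-f^*\|_\sigma^2$, where $f^*$ is the teacher's logit. It therefore suffices to show
$$\operatorname{Leb}\{\theta:\|f(\cdot;\theta)-f^*\|_\sigma\le t\}\le Ct^{M/3},\tag{9}$$
which implies $\lambda\ge M/6$.

We first claim that, uniformly over subspaces $V\subset L^2(\sigma)$ of dimension less than $M$,
$$\operatorname{Leb}\{|u|\le2:\operatorname{dist}(\phi_u,V)\le\delta\}\le C\delta^{1/3}.\tag{10}$$
Since $M\le N_3$, there is a homogeneous harmonic cubic $\chi$ orthogonal to $V$ with $\|\chi\|_\sigma=1$. By the Funk–Hecke formula, $\langle\phi_u,\chi\rangle_\sigma=\beta(|u|)\chi(u)$. Here $\beta(\varrho)$ is a positive constant times
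$$\varrho^{-3}\,\mathbb E\Big[\frac{\tanh(\varrho\sqrt d\,\zeta)}{\zeta}\;\zeta^2\Big(\zeta^2-\frac3{d+2}\Big)\Big],$$
and $\zeta$ is now a coordinate of a uniform point of $S^{d-1}$.

The factor $\zeta^2(\zeta^2-3/(d+2))$ has mean zero and changes sign once as $\zeta^2$ increases. The first factor is strictly decreasing in $\zeta^2$. Hence $\beta(\varrho)<0$ for $\varrho>0$. The cubic Taylor coefficient of $\tanh$ gives $\beta(0+)<0$ as well. Thus $\operatorname{dist}(\phi_u,V)\ge c|\chi(u)|$ on the ball.

The Remez inequality [5] states that a cubic polynomial on a ball satisfies $\operatorname{Leb}\{|\chi|\le\delta\}\le C(\delta/\sup|\chi|)^{1/3}$. Our normalization bounds $\sup|\chi|$ from below, which proves (10).

Now fix the hidden weights, and let $\delta_j$ be the distance from $\phi_{u_j}$ to the span of $\phi_{u_1},\dots,\phi_{u_{j-1}}$. Consider two output vectors $a,a'$ in the set in (9). If they agree in all coordinates above $j$, then $|a_j-a_j'|\delta_j\le2t$. By Fubini's theorem, the admissible output vectors have volume at most
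$$\prod_{j=1}^M\min(2A,\,2t/\delta_j).$$
By (10), the integral of the $j$th factor over $u_j$ is at most $Ct^{1/3}$, uniformly in $u_1,\dots,u_{j-1}$. Integrating over $u_M,u_{M-1},\dots,u_1$ in that order proves (9). Hence $\lim_n2n\mathcal R_{\rm Bayes}=2\lambda\ge M/3$. ∎
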